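# Adaptive Seed Clustering: Exact Minimization of Arbitrary Objective Functions under Small Random Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a clustering objective over all partitions of $n$ points is usually NP-hard, and it can overfit. Bubeck and von Luxburg (2009) avoid both problems by searching a class of polynomially many partitions, which need not contain the minimizer. We prove that after a small perturbation, the objective supplies such a class itself. Give each point an independent random cost of size $\tau$ for each label. For every smooth function of bounded cluster statistics, on every data set, the expected number of local minima is then $n^{O(1/\tau^2)}$. All of them, and hence the exact global minimum, can be found in expected time $n^{O(1/\tau^2)}$. No separation, convexity or bound on the dimension is assumed. The order of the exponent is optimal: unconditionally for the number of local minima, and under the randomized exponential time hypothesis for the running time. On an i.i.d. sample, all local minima generalize simultaneously at rate $\tau^{-1}\sqrt{\log n/n}$.

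**Keywords:** clustering, local minima, smoothed analysis, exact algorithms, consistency

## 1. Introduction

The most direct way to cluster $n$ points is to choose a quality function $Q_n$ and minimize it over all $K^n$ labelings. Bubeck and von Luxburg (2009) discuss two objections to this. The minimizer cannot be computed, and a search over so many candidates need not say anything about the underlying distribution. Their remedy, nearest neighbor clustering, draws $O(\log n)$ seed points, tries all labelings of the seeds, and lets every other point follow its nearest seed. Only polynomially many candidates remain, and the method is consistent for a wide range of objective functions.

The price is that the original optimization problem is abandoned. It would be preferable to have a small class which contains the exact minimizer, can be constructed quickly, and still prevents overfitting. In the worst case this is impossible unless $\mathrm{P}=\mathrm{NP}$. We show that the worst case is fragile, whatever the objective function.

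Suppose that point $i$ pays a random cost $\xi_{ik}\in[0,\tau]$ for joining cluster $k$, and add the average cost to $Q_n$. No objective value changes by more than $\tau$. The interactions between points, which are the source of the hardness, do not change at all. We prove that the perturbed objective has only polynomially many local minima in expectation, and that this set has all three desired properties. Besides the usual clustering objectives, the result covers maximum cut, minimum bisection and all constraint satisfaction problems of fixed arity, in their dense normalization.

The proof again uses $O(\log n)$ seeds, but chooses them adaptively. A constant number of seeds, drawn among the points whose labels are most in doubt, suffices to halve the number of errors. This works unless too many points are nearly indifferent between two labels. A self-bounding argument shows that local minima with this defect account for at most half of the worst-case expected count.

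Section 2 states the bound on the number of local minima and the matching lower bounds. Section 3 presents the algorithm. In Section 4 we apply the theory to concrete objective functions and establish consistency. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendix.

## 2. General (In)Tractability Results

Fix $K\ge2$ and let $n\ge2$. A clustering is a map $f:[n]\to[K]$. We represent it by the vector
$$y_f=\frac1n\sum_{i=1}^n \mathbf e_{i,f(i)}\in\mathbb R^{[n]\times[K]},$$
where the $\mathbf e_{ik}$ are the standard basis vectors. An objective is a continuously differentiable function $Q_n$ on this space, and $Q_n(f):=Q_n(y_f)$.

We require only that the derivatives of $Q_n$ can be estimated by sampling. Write $\|Y\|_\psi=\inf\{s>0:\mathbb Ee^{|Y|/s}\le2\}$ for the subexponential norm. A function $F$ is **$L$-samplable** if
$$\Big\|F\Big(y+\frac1m\sum_{j=1}^mV_j\Big)-F(y+\mathbb EV_1)\Big\|_\psi\le\frac{L\delta}{\sqrt m}\tag{1}$$
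whenever $\|y\|_1\le3$, $m\ge1$, $0<\delta\le1$, and the $V_j$ are i.i.d., finitely valued and satisfy $\|V_j\|_1\le2\delta$. We call $Q_n$ **$L$-regular** if all its partial derivatives are $L$-samplable. For the objectives of Section 4, $L$ depends neither on $n$ nor on the data.

The noise consists of independent random vectors $\xi_1,\dots,\xi_n\in\mathbb R^K$. It is **$\phi$-diffuse** if every difference $\xi_{ik}-\xi_{il}$, $k\ne l$, has a density bounded by $\phi$. Uniform noise on $[0,\tau]^K$ is $1/\tau$-diffuse. The perturbed objective is
$$Q_n^\xi(f)=Q_n(f)+\frac1n\sum_{i=1}^n\xi_{i,f(i)}.$$
A **local minimum** is a clustering whose value cannot be decreased by changing one label. Throughout, we put
$$A=\max(1,L\phi),\qquad \Gamma=(2+n/A^2)^{A^2}.$$

### 2.1 Intractability Example

Regularity alone does not make a problem easy.

**Example 1 (No noise)** *Take labels $\sigma_i=\pm1$ and $Q_n(\sigma)=n^{-2}\sum_{i,j}W_{ij}\sigma_i\sigma_j$ with $|W_{ij}|\le1$. This objective is $L$-regular for an absolute constant $L$. If $W$ is an adjacency matrix, minimizing it is the NP-hard maximum cut problem. If all $W_{ij}=1$ and $n$ is even, it has $\binom n{n/2}$ strict local minima.*

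### 2.2 Main Result

**Theorem 1 (Few local minima)** *Let $Q_n$ be $L$-regular and the noise $\phi$-diffuse. Then the expected number of local minima of $Q_n^\xi$ is at most $\Gamma^C$, where $C$ depends only on $K$.*

For fixed $L$, the bound is polynomial at every fixed noise level. It remains subexponential as long as $\phi=o(\sqrt n)$. In Section 3 we attain the same bound algorithmically. The next result shows that the exponent has the right order.

**Theorem 2 (Lower bounds)** *Let $K=2$, let $q$ be a power of four, and put $\tau=q^{-1/2}$. Consider objectives which are quadratic forms in $y$ with matrix entries in $[-1,1]$, and noise for which each $\xi_{i1}-\xi_{i2}$ is uniform on an interval of length at least $\tau$.*

1. *For every multiple $n\ge64q^2$ of $2q$, some instance has at least $(c\tau^4n)^{1/(2\tau^2)}$ local minima in expectation. Here $c>0$ is absolute.*
2. *Assume the randomized exponential time hypothesis. Then no algorithm finds a global minimizer of every instance, with probability $2/3$, in expected time $F(\tau)n^{o(1/\tau^2)}$, for any function $F$.*

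In the second statement the algorithm reads the binary digits of the noise on demand.

## 3. Adaptive Seed Clustering—General Theory

### 3.1 The Algorithm

Define the **score** of label $k$ for point $i$, and the **gap** of a clustering $f$ at $i$, by
$$s_{ik}(y)=\frac nL\big(\partial_{ik}Q_n(y)+\xi_{ik}\big),\qquad
\gamma_i(f,y)=\min_{k\ne f(i)}s_{ik}(y)-s_{i,f(i)}(y).$$
Put $\gamma_i(f)=\gamma_i(f,y_f)$. We call $f$ **stable** if $\gamma_i(f)\ge-2$ for all $i$. Every local minimum is stable (Lemma 6).

A run of the algorithm maintains a clustering $g$ and a ranking of the points, with the most doubtful point first. Its error with respect to $f$ is
$$\operatorname{Err}(f)=\sum_{i:\,f(i)\ne g(i)}\big(2\operatorname{rank}(i)-1\big).$$
If $\operatorname{Err}(f)\le d^2$, then at most $d$ labels are wrong, and they tend to lie near the top of the ranking. We write $x_+=\max(x,0)$.

> **Adaptive Seed Clustering, ASC**
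>
> **Parameters:** number $m$ of seeds per round, number $R$ of runs, $\varepsilon=1/(100K)$.
>
> Start each run with an arbitrary clustering and ranking. Set the scale to $d=n/\varepsilon$.
>
> While $d>2m$, put $t=d/\sqrt m$ and do the following.
>
> 1. Each run draws $m$ independent seeds. A seed is the pair $(i,k)$ with probability $e^{-\operatorname{rank}(i)/d}/(2Kd)$, and is void with the remaining probability.
> 2. Each run forms
> $$\hat y=y_g+\frac{\min(d,n)}{nm}\sum_{\text{seeds }(i,k)}(\mathbf e_{ik}-\mathbf e_{i,g(i)}).$$
> 3. A run raises an *alarm* if at least $\varepsilon d/4$ points have $\gamma_i(g,\hat y)\le25Kt$, and also $\sum_i(-\gamma_i(g,\hat y))_+\le25Ktd$. If any run raises an alarm, leave the loop.
> 4. Each run gives every point a label of least score at $\hat y$, and ranks the points by increasing gap of these new labels at $\hat y$. Halve $d$.
>
> **Output:** the set $\mathcal F_n$ of stable clusterings with $\operatorname{Err}(f)\le d^2$ for some run.

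*Figure 1: Adaptive seed clustering for a general objective.*

A seed is a guess that point $i$ should have label $k$. Step 2 extrapolates from these guesses to the effect of correcting all errors. The alarm detects the rare noise realizations on which halving may fail.

### 3.2 Exactness (General Statement)

We count arithmetic operations, random draws, and evaluations of $Q_n$ and its derivatives as single steps.

**Theorem 3 (Exactness of ASC)** *There are constants $C_0,C_1,C$, depending only on $K$, with the following property. Under the assumptions of Theorem 1, run ASC with $m=\lceil C_0A^2\rceil$ and $R=\lceil n\Gamma^{C_1}\rceil$.*

1. *For every realization of the noise, $\mathcal F_n$ contains all stable clusterings with probability at least $1-e^{-n}$ over the seeds. In that event it contains all local and global minima of $Q_n^\xi$.*
2. *The expected running time is at most $n^C\Gamma^C$.*

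Thus unfavorable noise can slow the algorithm down, but does not affect its reliability.

## 4. Adaptive Seed Clustering with Popular Objective Functions

### 4.1 K-means, Graph Cuts and Modularity

A **moment objective** has the form
$$Q_n(y)=G(T_1(y),\dots,T_p(y)),\qquad
T_a(y)=\sum_{z_1,\dots,z_r\in[n]\times[K]}h_a(z_1,\dots,z_r)\,y_{z_1}\cdots y_{z_r},\tag{2}$$
where $|h_a|\le1$ and $G\in C^2(\mathbb R^p)$. We regard $K$, $r$ and $G$ as fixed. The coefficients $h_a$ encode the data and are otherwise arbitrary.

**Theorem 4 (Moment objectives)** *Every moment objective is $L$-regular, with $L$ depending only on $r$ and $G$. Moreover, let the noise be uniform on $[0,\tau]^K$ with $\tau\le1$. Then $Q_n^\xi$ can be minimized exactly, subject to any given constraint on the vector of cluster sizes, in expected time $n^{O(1/\tau^2)}$ and with error probability at most $e^{-n}$.*

For a similarity with values in $[0,1]$, the relative size, cut, volume and within-cluster similarity of each cluster are statistics of the form $T_a$. This gives the following cases.

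- **Cut and modularity**, as defined by Bubeck and von Luxburg (2009), are polynomials in these statistics. Minimum bisection is obtained from a size constraint.
- **RatioCut** divides by cluster sizes. So does **$K$-means** on data of diameter at most one, when written in terms of pairwise squared distances. If relative sizes must be at least $a>0$, choose a $C^2$ function $G$ which agrees with the objective on that range.
- **Ncut and the between-within ratio** are covered in the same way if the size constraint keeps their denominators away from zero. For other similarities they are covered after adding any $a>0$ to the denominators.

The similarity need not be positive definite or continuous.

The noise can also be part of the problem. Suppose point $i$ carries an independent observation $Y_i\sim N(\mu_{k_i},I)$, where $k_i$ is its true label and the means are known and distinct. Conditionally on the true labels, the costs $\xi_{ik}=\|Y_i-\mu_k\|^2/2$ are diffuse. Theorem 3 therefore computes the exact maximum a posteriori labeling under any prior proportional to $e^{-nQ_n}$ with $Q_n$ regular.

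### 4.2 Generalization and Consistency

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on a measurable space $\mathcal X$. Let the $h_a$ now be measurable functions on $(\mathcal X\times[K])^r$, bounded by one. For a finite signed measure $\nu$ put
$$Q(\nu)=G\Big(\int h_1\,d\nu^{\otimes r},\dots,\int h_p\,d\nu^{\otimes r}\Big),\qquad
Q'(z;\nu)=\frac{d}{ds}Q(\nu+s\delta_z)\Big|_{s=0}.$$
The empirical objective is $Q_n(y)=Q(\nu_y)$, where $\nu_y=\sum_{i,k}y_{ik}\delta_{(X_i,k)}$. Write $\nu_f=\nu_{y_f}$. The true quality of a possibly randomized clustering of $\mathcal X$ is $Q$ evaluated at the joint law of a point and its label. Let $Q^*$ be the infimum of this quality.

A clustering $f$ of the sample extends to $\mathcal X$ by
$$\hat f(x)=\operatorname*{argmin}_k\big(Q'((x,k);\nu_f)+\xi_k\big),$$
where the new point receives fresh noise $\xi$.

**Theorem 5 (All local minima generalize)** *Let the noise be uniform on $[0,\tau]^K$, $\tau\le1$, and independent of the sample. With probability at least $1-\eta$, every local minimum $f$ of $Q_n^\xi$ satisfies*
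$$|Q(\hat f)-Q_n(f)|\le\epsilon_n:=C\sqrt{\frac{\tau^{-2}\log n+\log(1/\eta)}n},$$
*and every global minimum $f_n$ satisfies $Q(\hat f_n)\le Q^*+\tau+2\epsilon_n$. The constant $C$ depends only on $K,r,G$. In particular, if $\tau_n\to0$ and $n\tau_n^2/\log n\to\infty$, then $Q(\hat f_n)\to Q^*$ almost surely, for every $P$.*

This is the bound one would obtain for a class of $n^{O(1/\tau^2)}$ functions fixed in advance. The set of local minima depends on the whole sample, so a union bound is not available and a separate argument is needed.

## 5. Relation to Previous Work

### 5.1 Approximation by Sampling

Guessing the labels of a small sample is the basis of the approximation schemes of Arora et al. (1999) and Goldreich et al. (1998). Alon et al. (2003) studied how many variables must be sampled to estimate the optimal value. Bei and Wu (2026) recently reduced this number to the inverse square of the accuracy; see also Bender and Krauthgamer (2026). These results concern approximate optima and do not identify the minimizer.

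ASC borrows the idea of guessing seed labels. Concentrating later rounds on undecided points is also an established idea, used by Karpinski and Schudy (2009) and in margin-based active learning (Balcan et al., 2007).

### 5.2 Exact Algorithms under Stability Assumptions

The closest exact result we know is that of Bilu et al. (2013). It solves dense maximum cut instances in which every vertex prefers its optimal side by a fixed factor. Ackerman and Ben-David (2009) and Deshpande et al. (2019) give exact center-based algorithms under related margin conditions. Ben-David (2015) examines how restrictive such conditions are. We impose no condition on the optimum, and clusters may overlap, with points almost exactly on their boundaries.

### 5.3 Smoothed Analysis

Smoothed analysis was introduced by Spielman and Teng (2004). The bounded-density noise model follows Beier and Vöcking (2006). They link running time polynomial in both $n$ and $\phi$ to pseudo-polynomial solvability, which is not expected for strongly NP-hard problems. Our problems are strongly NP-hard, and Theorems 2 and 3 determine the exponent needed instead. Lemma 9 is in the spirit of their gap estimates and of the isolation lemma (Mulmuley et al., 1987).

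Arthur et al. (2011) and Angel et al. (2017) bound the time for local search to reach one local optimum, under perturbations of the points or edge weights. They give no guarantee of global optimality.

### 5.4 Mean-Field Models and Statistical Results

Structure theorems for mean-field models describe the free energy up to $o(n)$ (Eldan, 2018; Jain et al., 2019). Koehler et al. (2022) sample in polynomial time from Ising models with few large eigenvalues, at positive temperature. Without external fields, dense models such as the Sherrington–Kirkpatrick model have exponentially many local optima in expectation (Addario-Berry et al., 2019). We know of no earlier polynomial bound for arbitrary dense interactions in a weak random field.

The statistical guarantees of Bubeck and von Luxburg (2009) and Clémençon (2014) rest on restricting the class of partitions. Theorem 5 needs no such restriction. It also applies to the output of any heuristic which ends in a local minimum of $Q_n^\xi$.

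## 6. Discussion

A small amount of noise reconciles optimization over all partitions with the use of small function classes. Only polynomially many partitions are even locally optimal. They can all be found, and none of them overfits.

There are three limitations. First, exactness refers to the perturbed objective. With noise in $[0,\tau]$, its minimizer is only guaranteed to be $\tau$-optimal for the original one. Second, our constants are large, and we do not propose ASC as a practical method. Third, we allow hard constraints on cluster sizes, but not on volumes or other statistics.

Sparse graphs pose a natural next question. For a graph of degree $D$, with interactions normalized by $D$, our bounds apply with $L=O(n/D)$. At fixed noise they are subexponential when $D\gg\sqrt n$. We do not know whether $n/D$ can replace $(n/D)^2$ in the exponent.

## Appendix A. All Proofs

In Sections A.1–A.3, $C$ denotes constants depending only on $K$. We take $m=\lceil C_0A^2\rceil$. Two lower bounds on $C_0$, both depending only on $K$, are imposed along the way.

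### A.1 Tracking a Stable Clustering

**Lemma 6** *If $f'$ differs from $f$ in $j$ labels, then*
$$\Big|\frac{n^2}L\big(Q_n^\xi(f')-Q_n^\xi(f)\big)-\sum_i\big(s_{i,f'(i)}(y_f)-s_{i,f(i)}(y_f)\big)\Big|\le2j^2.$$
*In particular, local minima are stable.*

**Proof** Apply (1) with $m=1$ and $V_1=\pm v$ equally likely, where $\|v\|_1=2\delta$. It gives $|F(y+v)-F(y)|\le L\delta\log3\le L\|v\|_1$. The first-order Taylor remainder of $Q_n$ is therefore at most $L\|v\|_1^2/2$. Take $v=y_{f'}-y_f$, which has norm $2j/n$. ∎

For the rest of this section and in Section A.2, the derivatives $\partial_{ik}Q_n$ in the scores may be replaced by **any $L$-samplable functions** $c_{ik}$. They need not form a gradient.

**Lemma 7** *For a given $g$ and ranking, at most $e^{(K+1)d}$ clusterings have $\operatorname{Err}(f)\le d^2$. They can be listed in polynomial time per clustering.*

**Proof** Their number is at most
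$$e^d\sum_fe^{-\operatorname{Err}(f)/d}\le e^d\prod_{j\ge1}(1+Ke^{-j/d})\le e^{(K+1)d}.$$
They can be listed by backtracking, since any partial assignment within the budget can be completed by following $g$. ∎

Fix the noise and a stable clustering $f$. We measure the number of nearly indifferent points by
$$B_f(t)=\sum_i\exp\big(-\gamma_i(f)_+/(6t)\big).$$
Let $d_f$ be the first of the scales $n/\varepsilon,\ n/(2\varepsilon),\dots$ at which
$$d\le2m\qquad\text{or}\qquad B_f(d/\sqrt m)>\varepsilon d.$$
The second condition cannot hold at the initial scale, because $B_f\le n$.

Consider one run which continues regardless of alarms. We say that it **tracks** $f$ if $\operatorname{Err}(f)\le d^2$ on arrival at every scale $d\ge d_f$, and if it raises an alarm at scale $d_f$ in case $d_f>2m$.

**Lemma 8** *A run tracks $f$ with probability at least $\Gamma^{-C}$.*

**Proof** We maintain the two inequalities
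$$\operatorname{Err}(f)\le d^2,\qquad
\operatorname{Reg}:=\sum_i\big(s_{i,g(i)}(y_f)-s_{i,f(i)}(y_f)\big)_+\le td.\tag{3}$$
The first holds initially. The second is required only after the first round. In every round $t=d/\sqrt m\ge1$.

*Ideal seeds.* Put $D=\min(d,n)$. At most $D$ points are wrong, meaning that $g(i)\ne f(i)$. An ideal seed equals $(i,f(i))$ with probability $1/D$ for each wrong point $i$, and is void otherwise. With ideal seeds, $\mathbb E\hat y=y_f$. Define
$$E_i=2\max_k|s_{ik}(\hat y)-s_{ik}(y_f)|.$$
Every gap at $i$ changes by at most $E_i$ between $y_f$ and $\hat y$. By (1) with $\delta=D/n$, and by Jensen's inequality,
$$\mathbb Ee^{E_i/(2t)}\le2K,\qquad \mathbb EE_i\le2Kt.\tag{4}$$
Put $b_i=\exp(-\gamma_i(f)_+/(6t))$. The inequalities $\mathbb 1\{E_i\ge\gamma_i(f)\}\le b_ie^{E_i/(6t)}$ and $E_i\le3te^{E_i/(3t)}$ give
$$\mathbb P(E_i\ge\gamma_i(f))\le2Kb_i,\qquad
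\mathbb E\big[E_i\mathbb 1\{E_i\ge\gamma_i(f)\}\big]\le6Ktb_i.\tag{5}$$

*A round with $d>d_f$.* Here $B_f(t)\le\varepsilon d$. Let $g'$ be the new clustering and $\hat\gamma_i=\gamma_i(g',\hat y)\ge0$. If $g'(i)\ne f(i)$, then $\gamma_i(f,\hat y)\le-\hat\gamma_i$. Together with stability this yields
$$\gamma_i(f)\le E_i,\qquad\hat\gamma_i\le E_i+2.$$
If moreover $j$ is ranked no later than $i$ in the new ranking, then
$$\gamma_j(f)\le\hat\gamma_j+E_j\le E_i+E_j+2.$$
Every such pair $(i,j)$ thus satisfies $\gamma_i(f)_++\gamma_j(f)_+\le2E_i+E_j+2$. By Markov's inequality, Hölder's inequality and (4), this has probability at most $2Ke^{1/3}b_ib_j\le3Kb_ib_j$.

The new error is at most twice the number of such pairs, so
$$\mathbb E\operatorname{Err}'(f)\le6KB_f(t)^2\le d^2/16.$$
A point with $g'(i)\ne f(i)$ contributes at most $E_i$ to the new value of $\operatorname{Reg}$. By (5),
$$\mathbb E\operatorname{Reg}'\le6KtB_f(t)\le td/16.$$
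With probability at least $1/2$, both $\operatorname{Err}'(f)\le d^2/4$ and $\operatorname{Reg}'\le td/4$. This is (3) at the next scale.

*The round with $d=d_f>2m$.* Here $\sum_ib_i>\varepsilon d$, while the preceding scale gives $\sum_i\sqrt{b_i}=B_f(2t)\le2\varepsilon d$. Points with $\sqrt{b_i}<1/4$ contribute at most $\varepsilon d/2$ to the first sum. The set $J$ of the remaining points therefore has size at least $\varepsilon d/2$, and $\gamma_i(f)\le12t\log4\le17t$ on $J$.

For $i\in J$ we have $\gamma_i(g,\hat y)\le17t+E_i$. This is immediate if $g(i)=f(i)$, and otherwise stability gives the bound $2+E_i$. By (4), $\mathbb P(E_i>16Kt)\le1/8$. Hence, with probability at least $3/4$, at least half of $J$ has gap at most $(17+16K)t\le25Kt$.

Next, a wrong point contributes to $\sum_i(-\gamma_i(g,\hat y))_+$ at most its term in $\operatorname{Reg}$ plus $2+E_i$. Any other point contributes at most $(E_i+2)\mathbb 1\{E_i\ge\gamma_i(f)\}$. By (3)–(5) and $\sum_i b_i\le2\varepsilon d$, the sum has expectation at most
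$$td+(2+2Kt)d+20K\varepsilon td\le4Ktd.$$
So the sum is at most $25Ktd$ with probability at least $3/4$. The alarm is raised with probability at least $1/2$.

*Actual seeds.* Let $\mu^*$ and $\mu$ be the laws of an ideal and an actual seed. An actual seed is void with probability at least $1/2$. Since $d/D\le1/\varepsilon$,
$$\mathrm{KL}(\mu^*\|\mu)\le\log2+\frac1D\sum_{i\text{ wrong}}\Big(\log\frac{2Kd}D+\frac{\operatorname{rank}(i)}d\Big)
\le\log\frac{4K}\varepsilon+\frac1\varepsilon.$$
Suppose an event has probability at least $1/2$ under $m$ ideal seeds and probability $p$ under $m$ actual seeds. The data processing inequality gives $m\,\mathrm{KL}(\mu^*\|\mu)\ge\frac12\log(1/p)-\log2$.

Each round therefore succeeds with conditional probability at least $e^{-Cm}$. There are at most $C\log(2+n/A^2)$ rounds. ∎

### A.2 Proof of Theorem 1

For a fixed clustering $f$, the gaps $\gamma_i(f)$ are independent. Each is a minimum of $K-1$ variables with density at most $A/n$, so its density is at most $KA/n$.

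Put $p_i(f)=\mathbb P(\gamma_i(f)\ge-2)$. Keeping the functions $c_{ik}$ fixed, let
$$Z=\sup\sum_f\prod_ip_i(f)\le K^n,$$
where the supremum runs over all $\phi$-diffuse noise laws. This is the worst-case expected number of stable clusterings.

**Lemma 9** *For every $\phi$-diffuse law and every $b\ge0$,*
$$\sum_f\prod_i\big(p_i(f)+b/n\big)\le Ze^{Kb}.\tag{6}$$
*Consequently, for every integrable $\chi\ge0$,*
$$\mathbb E\sum_f\prod_i\Big(\mathbb 1\{\gamma_i(f)\ge-2\}+\chi(\gamma_i(f))\Big)\le Z\exp\Big(K^2A\int\chi\Big).\tag{7}$$

**Proof** Fix $S\subseteq[n]$ and labels $\sigma:S\to[K]$. Subtract $M$ from $\xi_{i,\sigma(i)}$ for all $i\in S$. The noise stays $\phi$-diffuse. Letting $M\to\infty$ shows that
$$\sum_{f:\,f|_S=\sigma}\ \prod_{i\notin S}p_i(f)\le Z.$$
Expanding the product in (6) now gives at most $Z\sum_S(Kb/n)^{|S|}\le Ze^{Kb}$. For (7), use independence and $\mathbb E\chi(\gamma_i(f))\le(KA/n)\int\chi$. ∎

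We split the stable clusterings into two groups.

First consider those with $d_f\le2m$, and fix the noise. By Lemma 8, each of them satisfies $\operatorname{Err}(f)\le(2m)^2$ at the end of an uninterrupted run with probability at least $\Gamma^{-C}$. By Lemma 7, at most $e^{2(K+1)m}$ clusterings can do so in any one run. Their number is thus at most $\Gamma^Ce^{2(K+1)m}$.

Every other stable clustering has $B_f(t)>\varepsilon d$ at some scale $d>2m$, where $t=d/\sqrt m$. Apply (7) with
$$\chi(u)=2e^{-u_+/(6t)}\mathbb 1\{u\ge-2\},\qquad\int\chi\le16t.$$
Since $1+2x\ge e^x$ on $[0,1]$, the product in (7) is at least $e^{B_f(t)}$ for stable $f$. The expected size of the second group is therefore at most
$$Z\sum_{\text{scales }d>2m}\exp\Big(\frac{16K^2Ad}{\sqrt m}-\varepsilon d\Big)\le\frac Z2,$$
provided $C_0$ is large enough.

Taking the supremum over noise laws gives $Z\le\Gamma^Ce^{2(K+1)m}+Z/2$. As $Z$ is finite, we conclude after enlarging $C$ that
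$$Z\le\Gamma^C.\tag{8}$$
Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 3

*Correctness.* Fix the noise, and draw each run in advance as if it were never interrupted. If some run tracks $f$, the algorithm stops at a scale $d\ge d_f$. At that scale this run has $\operatorname{Err}(f)\le d^2$, so $f\in\mathcal F_n$. The probability that some stable clustering is missed is at most $K^n\exp(-R\Gamma^{-C})$. This is at most $e^{-n}$ for large $C_1$.

*Running time.* We bound the probability of an alarm at a given scale $d$. The vector $v=\hat y-y_g$ satisfies $\|v\|_1\le2$. It is determined by a multiset of at most $m$ triples $(i,k,l)$, so it belongs to a fixed set of size at most $\binom{nK^2+m}m\le\Gamma^C$.

Fix such a $v$. The proof of (8) used (1) only at base points $y_g$, which have norm one. Hence (7) and (8) also hold for the shifted functions $c_{ik}(y)=\partial_{ik}Q_n(y+v)$. Their gaps are $\gamma_i(g,y_g+v)$.

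Choose $\Theta\ge1$ with $(\varepsilon/4)\log\Theta=26K+2$, and put
$$\chi(u)=\Theta e^{-(-u)_+/t}\mathbb 1\{u\le25Kt\},\qquad\int\chi=\Theta(25K+1)t.$$
If $(g,v)$ meets the alarm condition, the corresponding product in (7) is at least
$$\Theta^{\varepsilon d/4}e^{-25Kd}=e^{(K+2)d}.$$
For large $C_0$ we have $K^2A\int\chi\le d$. By Markov's inequality and a union bound over $v$, the probability that *any* pair $(g,v)$ meets the alarm condition at scale $d$ is at most $\Gamma^Ce^{-(K+1)d}$.

By Lemma 7, stopping at scale $d$ costs at most $Rn^Ce^{(K+1)d}$ steps. Each scale $d>2m$ therefore contributes at most $n^C\Gamma^C$ to the expected time. The same bound holds for stopping at $d\le2m$, and for the rounds themselves. ∎

### A.4 Proof of Theorem 4

In this section and the next, constants may also depend on $r$ and $G$.

**Lemma 10** *A homogeneous polynomial of degree at most $r$, written as in (2) with coefficients in $[-1,1]$, is $C$-samplable.*

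**Proof** All arguments in (1) lie in the $\ell_1$-ball of radius five, where the polynomial is $C$-Lipschitz. Changing one $V_j$ changes its value by at most $C\delta/m$. By the bounded differences inequality (McDiarmid, 1989), its deviation from its mean has subexponential norm at most $C\delta/\sqrt m$.

For the bias, expand around $y+\mathbb EV_1$ in the centered vectors $V_j-\mathbb EV_1$. Nonconstant terms with distinct indices $j$ have mean zero. In each degree, the fraction of index tuples with a repetition is at most $r^2/m$. The bias is therefore at most $C\delta/m$. ∎

Since $\|\cdot\|_\psi$ is a norm, samplability is preserved by averages and, up to constants, by Lipschitz functions of boundedly many arguments. On the ball of radius five,
$$\partial_zQ_n=\sum_a\partial_aG(T_1,\dots,T_p)\,\partial_zT_a$$
is a Lipschitz function of the bounded polynomials $T_a$ and $\partial_zT_a$. So $Q_n$ is $L$-regular for a constant $L\ge1$.

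Now let $f$ minimize $Q_n^\xi$ among the clusterings with the same cluster sizes. Form a directed graph on $[K]$ with arc lengths
$$w_{kl}=\min_{i:f(i)=k}\big(s_{il}(y_f)-s_{ik}(y_f)\big)+2K,$$
omitting arcs out of empty clusters. Moving one point along each arc of a simple cycle preserves all sizes. By Lemma 6, a cycle with $j\le K$ arcs has length at least $2Kj-2j^2\ge0$.

Let $u_k$ be the least length of a possibly empty walk starting at $k$. Then $u_k\le w_{kl}+u_l$. Also $|u_k|\le Cn$, since all scores are $O(n)$. Add $(L/n)\lfloor u_k\rfloor$ to every $\xi_{ik}$. All gaps of $f$ are then at least $-2K-1$. If we replace $L$ by $(K+1)L$ in the definition of the scores, $f$ becomes stable.

There are only $(Cn)^K$ possible integer vectors $(\lfloor u_k\rfloor)_k$, and each fixed shift leaves the noise $1/\tau$-diffuse. Run ASC for all of them and return the best feasible clustering found. Theorem 3 gives the claim. ∎

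### A.5 Proof of Theorem 5

**Lemma 11** *Let $q_{ik}$ be $L'$-samplable functions, $L'\ge1$, such that $(q_{ik}(y_f))_k$ is a probability vector for all $i$ and $f$. Then for $b\ge0$,*
$$\sum_f\prod_i\big(q_{i,f(i)}(y_f)+b/n\big)\le e^{Kb}n^{CL'^2}.$$

**Proof** Put $F_{ij}=\sum_{l\le j}q_{il}$ and $c_{ik}=\sum_{j<k}F_{ij}$. Let $\xi_{ik}=-kU_i$, with independent $U_i$ uniform on $[0,1]$. The $c_{ik}$ are $K^2L'$-samplable, and the noise is $1$-diffuse.

The scores of labels $k+1$ and $k$ differ by a fixed positive multiple of $F_{ik}-U_i$. At $y_f$, label $k$ therefore has least score whenever $F_{i,k-1}\le U_i\le F_{ik}$. This shows $q_{i,f(i)}(y_f)\le p_i(f)$. Apply (6) and (8). ∎

Let $\pi(k\mid x,\nu)$ be the probability that label $k$ minimizes $Q'((x,k);\nu)+\xi_k$. Let $\bar\nu$ be the measure $P(dx)\pi(k\mid x,\nu)$, so that $Q(\hat f)=Q(\bar\nu_f)$. Define
$$a(z;\nu)=\int_0^1Q'(z;(1-s)\nu+s\bar\nu)\,ds,\qquad
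\alpha(x;\nu)=\sum_k\pi(k\mid x,\nu)\,a((x,k);\nu),$$
and
$$\Delta_i(f)=\int\alpha(x;\nu_f)\,dP(x)-a((X_i,f(i));\nu_f).$$
The fundamental theorem of calculus gives
$$Q(\hat f)-Q_n(f)=\frac1n\sum_i\Delta_i(f).\tag{9}$$

Let $M$ be a constant bounding $|a|$ over probability measures $\nu$, and fix $|\lambda|\le1/(4M)$. We claim that
$$\mathbb E\sum_{f\text{ stable}}\prod_i(1+\lambda\Delta_i(f))\le n^{C/\tau^2}.\tag{10}$$
Given the sample, $p_i(f)\le\pi(f(i)\mid X_i,\nu_f)+2KA/n$. Each factor in (10) lies in $[1/2,3/2]$. So the left side is at most
$$\mathbb E\sum_f\prod_i\Big[\pi(f(i)\mid X_i,\nu_f)(1+\lambda\Delta_i(f))+\frac{3KA}n\Big].\tag{11}$$

Write $X_i^0=X_i$ and introduce an independent ghost sample $X_1^1,\dots,X_n^1$. In the $i$th factor, replace $\int\alpha\,dP$ by $\alpha(X_i^1;\nu_f)$. By independence, the expectation is unchanged. It is also unchanged when we swap $X_i^0$ and $X_i^1$ for any set of indices.

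Averaging over all swaps turns (11) into a sum over clusterings with the $2K$ labels $(\beta,k)\in\{0,1\}\times[K]$:
$$\mathbb E\sum_{\tilde f}\prod_i\Big[q_{i,\tilde f(i)}(y_{\tilde f})+\frac{3KA}{2n}\Big].$$
Here, with $\nu=\sum_{i,\beta,k}y_{i,(\beta,k)}\delta_{(X_i^\beta,k)}$,
$$q_{i,(\beta,k)}(y)=\tfrac12\pi(k\mid X_i^\beta,\nu)\Big(1+\lambda\big[\alpha(X_i^{1-\beta};\nu)-a((X_i^\beta,k);\nu)\big]\Big).$$
At $y_{\tilde f}$ these numbers are nonnegative. They sum to one over $(\beta,k)$, because the terms containing $\lambda$ cancel.

It remains to check that they are $C/\tau$-samplable, for every value of the $2n$ points.

- By Section A.4, each $Q'(z;\nu)$ is $C$-samplable.
- The probability $\pi$ is a $C/\tau$-Lipschitz function of $K$ such quantities, so it is $C/\tau$-samplable.
- Integrating over $x$, the total variation distance between the two values of $\bar\nu$ arising in (1) has subexponential norm at most $C\delta/(\tau\sqrt m)$.
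- In $a$, first replace $\bar\nu$ by its deterministic value at $y+\mathbb EV_1$, using that $Q'$ is Lipschitz in total variation. With $\bar\nu$ frozen, $a$ is an average of Lipschitz functions of polynomials, and Lemma 10 applies.

Products of bounded samplable functions are samplable, so the claim about $q$ follows. Lemma 11, with $2K$ labels, now gives (10).

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. Combine (9), (10) and Markov's inequality, for both $\lambda$ and $-\lambda$ with $\lambda>0$. With probability at least $1-\eta/2$, all stable $f$ satisfy
$$|Q(\hat f)-Q_n(f)|\le4M^2\lambda+\frac{C\tau^{-2}\log n+\log(4/\eta)}{\lambda n}.$$
Optimizing $\lambda$ gives the first assertion. If the best $\lambda$ exceeds $1/(4M)$, the assertion is trivial because $Q$ is bounded.

For the second assertion, label the sample by a clustering of $\mathcal X$ whose quality is at most $Q^*+n^{-1/2}$. Each statistic $T_a$ has bias $O(1/n)$ and differences bounded by $O(1/n)$. Hence $\min_fQ_n(f)\le Q^*+\epsilon_n$ with probability at least $1-\eta/2$. Moreover $Q_n(f_n)\le\min_fQ_n(f)+\tau$, which gives the stated bound. Almost sure convergence follows from $\eta=n^{-2}$ and the Borel–Cantelli lemma. ∎

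### A.6 Proof of Theorem 2

Use labels $\sigma_i=\pm1$. Divide the points into $q$ left and $q$ right blocks, each of size $b=n/(2q)$. Let $u,w\in[-1,1]^q$ be the vectors of left and right block means. Let $O$ be a $q\times q$ Hadamard matrix divided by $\sqrt q$, so that $O$ is orthogonal. Put
$$Q_n=-\frac\tau{2q}u^\top Ow,\qquad\xi_{i,\sigma}=-\tau h_i\sigma,$$
with independent $h_i$ uniform on $[-1,1]$. As a quadratic form in $y$, this objective has entries $\pm1$ between left and right points, and zero elsewhere. We have
$$-\frac{2q}\tau Q_n^\xi=u^\top Ow+\frac1b\sum_ih_i\sigma_i.\tag{12}$$

**Part 1.** A point in left block $a$ cannot improve by changing sign exactly when $\sigma_i(h_i+(Ow)_a)\ge0$. If $|(Ow)_a|\le1$, this has probability $(1+\sigma_i(Ow)_a)/2$. The expected number of local minima is therefore
$$\sum_{u,w}P(w\mid u)P(u\mid w).$$
Here $P(\cdot\mid w)$ is the law of the block means of independent signs whose expectations are the coordinates of $Ow$, clipped to $[-1,1]$. The law $P(\cdot\mid u)$ is defined likewise from $O^\top u$.

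At least $(b/(4\sqrt q))^q$ possible vectors $u$ have $\|u\|_\infty\le1/(2\sqrt q)$, and hence $\|u\|_2\le1/2$. Fix one of them. Under $P(\cdot\mid u)$ we have $\mathbb E\|Ow-u\|_2^2\le q/b$. So with probability at least $1/2$,
$$\|Ow-u\|_2^2\le2q/b\le1/16.$$
In that case $\|Ow\|_\infty\le3/4$.

We use the standard binomial estimate
$$\mathbb P(\mathrm{Bin}(b,p)=j)\ge(2b)^{-1/2}e^{-b\,\mathrm{KL}(j/b\|p)}.$$
The divergence between signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$. Consequently $P(u\mid w)\ge(2b)^{-q/2}e^{-6q}$. Summing over $u$ gives at least $\frac12e^{-6q}(n/(64q^2))^{q/2}$, as required.

**Part 2.** We use the following consequence of the reduction of Chen et al. (2006). Under the randomized exponential time hypothesis, no bounded-error algorithm decides in time $F(q)N^{o(q)}$ whether a $q$-partite graph with $N$ vertices per part contains a $q$-clique. By padding, we may take $q$ to be a power of four.

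Name the vertices $(a,j)$, with $a\in[q]$ and $0\le j<N$. Let $e^*$ be the largest number of edges spanned by one vertex from each part. A clique exists exactly when $e^*=\binom q2$.

Put $\omega=1/(2N\sqrt q)$, $M=2N+1$, and $\theta_j=j\omega$ for $|j|\le N$. Split each left block into $2M$ equal groups, two for each $j$. In these two groups let $h_i$ be uniform on
$$[-\theta_j-1,-\theta_j]\qquad\text{and}\qquad[-\theta_j,-\theta_j+1],$$
respectively. Let $\alpha_{aj}$ be the fraction of plus signs in the first group and $\beta_{aj}$ the fraction of minus signs in the second. With $z_{aj}=\alpha_{aj}-\beta_{aj}$ we have $u_a=M^{-1}\sum_jz_{aj}$. Define
$$\Lambda_{aj}=\frac{\alpha_{a,j-1}-2\alpha_{aj}+\alpha_{a,j+1}}\omega,\qquad
H=\sum_{\text{edges }\{(a,j),(a',j')\}}\Lambda_{aj}\Lambda_{a'j'}.$$
Subtract $(\tau/(2q))\kappa H$ from $Q_n$, which adds $\kappa H$ to (12). If $\kappa$ is a sufficiently small inverse polynomial in $qN$, all matrix entries stay in $[-1,1]$.

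For given fractions, (12) is maximized by assigning the plus signs in each group to the largest $h_i$. First replace the empirical distributions of the $h_i$ by their uniform laws. Direct integration shows that the mean of $h_i\sigma_i$ is $(1-w_a^2)/2$ in right block $a$. In the pair of groups $(a,j)$ it is
$$(1-z_{aj}^2)/2-\theta_jz_{aj}-\alpha_{aj}\beta_{aj}.$$
Since $\sum_j\theta_j=0$, the quantity to be maximized equals a known constant plus $\kappa H-D$, where
$$D=\frac12\|O^\top u-w\|_2^2+\frac1M\sum_{a,j}\Big(\frac12(z_{aj}+\theta_j-u_a)^2+\alpha_{aj}\beta_{aj}\Big).$$

Given vertices $(a,j_a)$, choose
$$u_a=\theta_{j_a},\quad w=O^\top u,\quad\alpha_{aj}=(u_a-\theta_j)_+,\quad\beta_{aj}=(\theta_j-u_a)_+.$$
This is feasible because $\|u\|_2\le1/2$. It gives $D=0$ and $\Lambda_{aj}=\mathbb 1\{j=j_a\}$. Hence $\max(\kappa H-D)\ge\kappa e^*$.

Conversely, $\alpha-(\alpha-\beta)_+=\min(\alpha,\beta)\le\sqrt{\alpha\beta}$, so always
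$$|\alpha_{aj}-(u_a-\theta_j)_+|\le3\sqrt{MD}.$$
If we replace $\alpha_{aj}$ by $(u_a-\theta_j)_+$, the $\Lambda_{aj}$ become tent functions of $u_a$. They are nonnegative and sum to at most one in each part, so the corresponding value of $H$ is at most $e^*$. It follows that $H\le e^*+P_0\sqrt D$, where $P_0$ is a fixed polynomial in $qN$. For $\kappa\le P_0^{-2}$ we obtain
$$\kappa e^*\le\max(\kappa H-D)\le\kappa(e^*+1/4).$$

Finally, take $n$ to be a sufficiently large fixed polynomial in $qN$, divisible by $4qM$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$ the empirical quantile functions of all groups and right blocks are uniformly within $\kappa/(64q)$ of their limits. This changes (12) by at most $\kappa/32$. For such $n$, rounding the fractions to attainable values also costs at most $\kappa/32$.

The minimum of $Q_n^\xi$ then determines the integer $e^*$. An algorithm as in the theorem, stopped after a large multiple of its time bound, would decide the clique problem in time $F'(q)N^{o(q)}$. ∎
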